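\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Uniform Asymptotics for Tests of Integer Autoregression Based on the Probability Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hudecov\'a, Hu\v{s}kov\'a and Meintanis obtained, at a fixed parameter, the limit null distribution of a goodness-of-fit statistic for the INAR(1) model. We study their statistic, with least squares estimators, uniformly in the thinning probability $p$ and the innovation mean $\theta$. For $\theta$ bounded away from zero, their approximation is valid if and only if $T(1-p)^2/\theta\to\infty$, where $T$ is the sample size. An explicit correction of rank one makes it valid uniformly over all $p\in[0,1)$ and for arbitrarily large counts. For Poisson innovations we find the exact range of validity in the entire parameter space. The usual parametric bootstrap is consistent if and only if $T(1-p)\to\infty$, and a modified bootstrap has uniformly correct asymptotic level.

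\medskip\noindent
\textbf{Keywords:} INAR model; Goodness-of-fit test; Empirical probability generating function; Unit root; Uniform inference.

\noindent\textbf{AMS Subject Classification:} 62M10, 62F03, 62F40
\end{abstract}

\section{Introduction}

Let $\{Y_t\}$ be a stationary integer autoregression of order one, INAR(1), with thinning probability $p$ and innovation mean $\theta$; see \cite{mck,aa}. To test whether the innovation law belongs to a given family, Hudecov\'a, Hu\v{s}kov\'a and Meintanis \cite{hhm} introduced a weighted $L^2$ distance $S_T$ between two estimates of the marginal probability generating function (PGF). Their main result, Theorem 4.1 of \cite{hhm}, states that at each fixed parameter $S_T$ converges to the squared norm of a Gaussian process. The null hypothesis, however, contains every $p<1$, and the size of a test is a supremum over that hypothesis. Our aim is a limit theorem that holds uniformly, and so covers persistent series and series with large counts.

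Related tests were proposed by Meintanis and Karlis \cite{mk} and Schweer \cite{schweer}. The method of \cite{hhm} has been carried over to bivariate series \cite{hhm21}, to models with covariates \cite{hhm24}, and by Faymonville et al.\ \cite{fjw} to higher orders with unspecified innovations. For the associated bootstrap theory see \cite{ln,jw,fj}. The null limits in these works refer to a fixed stationary model. Near the unit root, estimation and unit root testing were studied by Isp\'any et al.\ \cite{ipz} and Drost et al.\ \cite{daw}; see also Anne et al.\ \cite{alyz} and the references there. We know of no corresponding theory for PGF-based goodness-of-fit statistics.

We show that the approximation of \cite{hhm} breaks down well before the usual unit root neighbourhood $1-p\asymp T^{-1}$ is reached. For fixed $\theta$ the threshold is $1-p\asymp T^{-1/2}$, and beyond it $S_T$ is governed by the first and the last observation. Accounting for these two observations yields a uniform approximation. We also identify the limit laws on both sides of the threshold and at the threshold itself, and we obtain uniformly valid critical values.

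Some of the ideas have precedents. Proving uniformity through parameter sequences is standard in econometrics \cite{mik,acg}, and the failure of the bootstrap at a unit root of a linear autoregression is due to Basawa et al.\ \cite{bas}. Baringhaus et al.\ \cite{bgh} showed for i.i.d.\ data that weighted integral statistics reduce to moment statistics when the weight concentrates at a point. A similar reduction occurs here with a fixed weight.

Section 2 defines the statistic and Section 3 contains the limit theorems. Section 4 treats the bootstrap and its power near the unit root. All proofs are collected in the Appendix.

\section{Test statistic}

We observe $Y_1,\dots,Y_T$ from the stationary solution of
\begin{equation}\label{model}
Y_t=\sum_{i=1}^{Y_{t-1}}U_{t,i}+\eps_t,\qquad t\in\mathbb Z .
\end{equation}
The $U_{t,i}$ are Bernoulli variables with mean $p\in[0,1)$, the $\eps_t$ are identically distributed counts, and all these variables are independent. Those with time index at most $t$ generate the $\sigma$-field $\I_t$. Under the null hypothesis $\eps_t$ has PGF $g_\eps(\cdot;\theta)$ for some $\theta$ in an open interval $\Theta\subset(0,\infty)$. The family is indexed by its mean $\theta$, and $V(\theta)$ denotes its variance. With $\vartheta=(p,\theta)'$, the conditional PGF of $Y_t$ given $Y_{t-1}=y$ is
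\[
f(y,u;\vartheta)=g_\eps(u;\theta)\,(1+p(u-1))^y .
\]
The statistic of \cite{hhm} is
\begin{equation}\label{stat}
S_T=T\int_0^1\Delta_T^2(u)w(u)\,du,\qquad
\Delta_T(u)=\frac1T\sum_{t=1}^T\big\{u^{Y_t}-f(Y_t,u;\wh\vartheta)\big\}.
\end{equation}

As in the implementation in \cite{hhm}, we estimate by conditional least squares (CLS). Let $\bar Y_-$ and $\bar Y_+$ be the means of the first and the last $T-1$ observations. Let $\widetilde p$ be the slope in the least squares regression of $Y_t$ on $Y_{t-1}$ and a constant, with $\widetilde p=1$ if the regressor is constant. Put
\begin{equation}\label{cls}
\wh p=\min\{\widetilde p,\,1,\,\bar Y_+/\bar Y_-\},\qquad \wh\theta=\bar Y_+-\wh p\,\bar Y_- ,
\end{equation}
omitting the ratio if $\bar Y_-=0$. The truncation ensures $\wh p\le1$ and $\wh\theta\ge0$. We set $g_\eps(\cdot;0)=1$ and define $S_T$ arbitrarily if $\wh\theta\notin\Theta\cup\{0\}$.

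\section{Asymptotic results}

From now on $\vartheta=\vartheta_T$ may depend on $T$, and limits are taken as $T\to\infty$. We write
\[
\delta=1-p,\qquad n=T\delta,\qquad \mu=\frac\theta\delta,\qquad v=p\theta+V(\theta),\qquad \sigma^2=\frac{v}{1-p^2}.
\]
Thus $\mu$ and $\sigma^2$ are the mean and variance of $Y_t$, and $n$ is an effective sample size.

\subsection{General innovation families}

The following two conditions are assumed throughout.
\begin{enumerate}
\item[(B.1)] The probabilities $\pi_j(\theta)=\Pp_\theta(\eps_1=j)$ are continuously differentiable, and for each $\theta$ at least three are positive. The series $\sum_j j^3\pi_j(\theta)$ and $\sum_j j^2|\pi_j'(\theta)|$ converge locally uniformly, and $V'(\theta)>-1$.
\item[(B.2)] The weight $w\ge0$ is integrable, and $W(s)=\int_{1-s}^1w(u)\,du$ is positive and regularly varying at $0$ with index $\beta>0$.
\end{enumerate}
Two further conditions serve to reach bounded $n$ and unbounded $\theta$, respectively. Let
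\[
K(s;\theta)=s^{-2}\{\partial_\theta g_\eps(1-s;\theta)+s\,g_\eps(1-s;\theta)\},\qquad 0<s\le1 .
\]
\begin{enumerate}
\item[(B.3)] $\Theta=(0,\infty)$ and $V(\theta)/\theta$ is bounded.
\item[(B.4)] As $\theta\to\infty$, $V'(\theta)\to V_\infty\in(0,\infty)$, and $(\eps_1-\theta)/\sqrt\theta$ converges in law to $N(0,V_\infty)$ with bounded sixth moment. For some $c,C>0$, uniformly in $\theta\ge1$,
\begin{equation}\label{gK}
\begin{gathered}
g_\eps(1-s;\theta)\le e^{-c\theta s},\qquad |K(s;\theta)|\le Ce^{-c\theta s},\\
2K(s;\theta)-(V'(\theta)-1)g_\eps(1-s;\theta)\to0\quad\text{as }s\to0 .
\end{gathered}
\end{equation}
\end{enumerate}
We call a sequence $\vartheta_T\in[0,1)\times\Theta$ \emph{admissible} in each of the following cases:
\begin{enumerate}
\item[(i)] $\theta_T$ stays in a compact subset of $\Theta$, and $n\to\infty$;
\item[(ii)] $\theta_T$ stays in a compact subset of $\Theta$, and (B.3) holds;
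\item[(iii)] $\inf_T\theta_T>0$, and (B.3) and (B.4) hold.
\end{enumerate}
In cases (ii) and (iii) the sequence $p_T$ is arbitrary.

\begin{remark}
The weights $w(u)=u^a$ used in \cite{hhm} satisfy (B.2) with $\beta=1$. Compound Poisson families with a fixed law of the cluster size $J\ge1$ satisfy (B.1) and (B.3) if $\E J^3<\infty$, and (B.4) if $\E J^6<\infty$. Indeed, here $g_\eps(1-s;\theta)=e^{-\theta\psi(s)}$ with the concave function $\psi(s)=\{1-\E(1-s)^J\}/\E J$, so that $K=s^{-2}(s-\psi(s))g_\eps$. Examples are the Poisson family and the negative binomial family with fixed success probability. The geometric family is covered in case (i).
\end{remark}

Define $X_t=Y_t-\mu$ and $e_t=X_t-pX_{t-1}$. The influence functions of the CLS estimator are $\ell_{1t}=X_{t-1}e_t/\sigma^2$ and $\ell_{2t}=e_t-\mu\ell_{1t}$. Put
\[
Z_t(u)=u^{Y_t}-f(Y_{t-1},u;\vartheta),\qquad
\cZ_t(u)=Z_t(u)-h_1(u)\ell_{1t}-h_2(u)\ell_{2t},
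\]
where $h_1(u)=\E\,\partial_pf(Y_0,u;\vartheta)$ and $h_2(u)=\E\,\partial_\theta f(Y_0,u;\vartheta)$. (The signs are those in the proof of Theorem 4.1 of \cite{hhm}.) Let $\cZ$ be a centred Gaussian process with the covariance of $\cZ_1$. The limit found in \cite{hhm} is
\[
L(\vartheta)=\int_0^1\cZ^2(u)w(u)\,du .
\]
With a standard normal variable $N$ independent of $\cZ$, our approximation is
\[
L_T(\vartheta)=\int_0^1\Big\{\cZ(u)+\frac{\omega N}{\sqrt T}\,(1-u)e^{-\mu(1-u)}\Big\}^2w(u)\,du,
\]
where $\omega^2=\Var(Y_1-pY_T)=\sigma^2(1+p^2-2p^T)$.

Our main result follows. We write $d_K$ for the Kolmogorov distance between the laws of two random variables.

\begin{thm}\label{main}
Let (B.1) and (B.2) hold. Under the null hypothesis, along every admissible sequence,
\begin{enumerate}
\item[(a)] $d_K(S_T,L_T(\vartheta_T))\to0$;
\item[(b)] $d_K(S_T,L(\vartheta_T))\to0$ if and only if $T(1-p_T)^2/\theta_T\to\infty$.
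\end{enumerate}
In particular, under (B.1)--(B.4) and for every $\theta_*>0$,
\[
\sup_{0\le p<1}\ \sup_{\theta\ge\theta_*}\ \sup_{z}\ \big|\Pp_\vartheta(S_T\le z)-\Pp(L_T(\vartheta)\le z)\big|\to0 .
\]
\end{thm}

\begin{remark}
A constant sequence gives the limit law of \cite{hhm} for the CLS estimator. For $0<p<1$, the variance of $\ell_{1t}$ is finite exactly when $\E\eps_1^3<\infty$. Hence the third moment in (B.1) is already implicit in assumption (A.4) of \cite{hhm} for this estimator, and uniformity in $p$ costs no higher moment.
\end{remark}

For a diverging mean the limit laws are explicit. Let
\begin{gather*}
\gamma=p+\frac{V'(\theta)-1}2,\qquad \tau^2=\gamma^2\mu^2(1-p^2)+\frac{v^2}2,\\
c_T=W(1/\mu)\,\frac{\mu^2\omega^2+T\tau^2}{T\mu^4},\qquad
\lambda_T=\frac{\mu^2\omega^2}{\mu^2\omega^2+T\tau^2}.
\end{gather*}

\begin{thm}\label{limits}
In the setting of Theorem \ref{main}, suppose that $\mu\to\infty$ and $\lambda_T\to\lambda\in[0,1]$. Then $S_T/c_T$ and $L_T(\vartheta_T)/c_T$ converge in distribution to
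\[
Q_\lambda=\beta\int_0^\infty\big(\sqrt\lambda\,N_1x+\sqrt{1-\lambda}\,N_2x^2\big)^2e^{-2x}x^{\beta-1}dx,
\]
where $N_1,N_2$ are independent standard normal variables, whereas $L(\vartheta_T)/c_T$ converges in distribution to $(1-\lambda)Q_0$.
\end{thm}

For $\beta=1$ we have $4Q_\lambda=\lambda N_1^2+3\sqrt{\lambda(1-\lambda)}\,N_1N_2+3(1-\lambda)N_2^2$. The variable $N_1$ is the limit of $(pY_T-Y_1)/\omega$. If $w(u)=u^a$, $\theta$ is fixed and $p=1-T^{-\rho}$, then $S_T$ has exact order
\[
T^{-4\rho}\quad(0<\rho\le\tfrac12),\qquad T^{-1-2\rho}\quad(\tfrac12\le\rho\le1),\qquad T^{-3\rho}\quad(\rho\ge1),
\]
while $L(\vartheta_T)$ has order $T^{-4\rho}$ throughout. The coefficient $\lambda_T$ can be substantial at moderate parameter values. In the Poisson design of \cite{hhm} with $p=0.6$, $\theta=4$ and $T=50$, it is about $0.38$.

\begin{remark}\label{yw}
The pointwise theorem of \cite{hhm} allows any asymptotically linear estimator. A uniform theorem has to specify more than the influence function. If $\wh\theta$ is replaced by $(1-\wh p)T^{-1}\sum_{t=1}^TY_t$, the influence function is unchanged. Yet our proof then gives $d_K(S_T,L(\vartheta_T))\to0$ along every admissible sequence with $n\to\infty$.
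\end{remark}

\subsection{Poisson innovations}

For the Poisson family the lower bound on $\theta$ in Theorem \ref{main}(b) can be removed. A second threshold then appears, for sparse series.

\begin{thm}\label{poisson}
Let the null family be Poisson, let (B.2) hold, and let $\vartheta_T$ be any sequence in $[0,1)\times(0,\infty)$. Under the null hypothesis, $d_K(S_T,L(\vartheta_T))\to0$ if and only if
\[
T(1-p_T)\min\{\mu^2,\,1/\mu\}\to\infty .
\]
\end{thm}

\section{Estimation of parameters and bootstrap test}

Let $F_T(\cdot;\vartheta)$ be the null distribution function of $S_T$. A parametric bootstrap simulates stationary series from an estimated parameter $\vartheta^*$ and recomputes \eqref{stat} and \eqref{cls} for each series. The test rejects when $S_T$ exceeds the $(1-\alpha)$-quantile of $F_T(\cdot;\vartheta^*)$, where $0<\alpha<1$. Any convention may be used if $\vartheta^*\notin[0,1)\times\Theta$. We call the bootstrap \emph{consistent} if $\sup_z|F_T(z;\vartheta^*)-F_T(z;\vartheta_T)|\to0$ in probability.

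In \cite{hhm} the series are generated from the CLS estimate, which we take as $(\wh p^{\,+},\wh\theta)'$. This estimate of $\theta$ is inconsistent when $n$ is bounded, but the increments of the series still determine $\theta$. We therefore define $\check\vartheta=(\check p,\check\theta)'$ as follows.
\begin{enumerate}
\item If $\wh p\le1-T^{-1/2}$, take $\check\vartheta=(\wh p^{\,+},\wh\theta)'$.
\item Otherwise determine $\check\theta$ and $\check p$ from
\[
\check\theta+V(\check\theta)=\frac1{T-1}\sum_{t=2}^T(Y_t-Y_{t-1})^2,\qquad
\check p=\Big(1-\frac{T\check\theta}{\sum_{t=1}^TY_t}\Big)^+ .
\]
\end{enumerate}
The estimator $\check\vartheta$ is used only to generate the bootstrap series.

\begin{thm}\label{boot}
Assume (B.1)--(B.4), the null hypothesis, and $\inf_T\theta_T>0$.
\begin{enumerate}
\item[(a)] The bootstrap based on $(\wh p^{\,+},\wh\theta)'$ is consistent if and only if $T(1-p_T)\to\infty$.
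\item[(b)] The bootstrap based on $\check\vartheta$ is always consistent. For every $\theta_*>0$ the resulting test satisfies
\[
\sup_{0\le p<1}\ \sup_{\theta\ge\theta_*}\big|\Pp_\vartheta(\text{reject})-\alpha\big|\to0 .
\]
\end{enumerate}
\end{thm}

For fixed $p$, the test detects every fixed innovation law outside the family, under the conditions of \cite[Theorem 4.3]{hhm}. Near the unit root, detection of a wrong variance has its own threshold, $1-p\asymp T^{-2/3}$.

\begin{thm}\label{power}
Assume (B.1)--(B.3). Let the innovations have a fixed law with at least three support points, a finite third moment, mean $\theta$ and variance $V_1\ne V(\theta)$. Let $p_T\to1$. The power of the test based on $\check\vartheta$ tends to one if $T^2(1-p_T)^3\to\infty$. Its upper limit is less than one if $T^2(1-p_T)^3\to0$.
\end{thm}

\appendix
\section{Proofs}

The letters $c,C$ denote generic positive constants, UI means uniformly integrable, and a bar denotes an average over $t=1,\dots,T$. We put $s=1-u$ and $x=\mu s$, and we suppress the argument $u$. Further,
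\begin{gather*}
\xi_t=X_t/\sqrt\mu,\qquad D_t=Y_t-Y_{t-1}=e_t-\delta X_{t-1},\qquad v_t=\E(e_t^2|\I_{t-1})=v+p\delta X_{t-1},\\
\wh\delta=1-\wh p,\qquad \wh a=\wh p-p,\qquad \wh d=\wh\theta-\theta+\mu\wh a,\qquad A_t=\wh\theta-\wh\delta Y_t .
\end{gather*}
By \eqref{cls}, $\sum_{t<T}A_t=Y_T-Y_1$. Therefore
\begin{equation}\label{Abar}
\bar A=\wh d-\wh\delta\bar X=T^{-1}(\wh pX_T-X_1+\wh d\,).
\end{equation}

We use the martingale central limit theorem \cite[Corollary 3.1]{hh}. It states that the row sums of a martingale difference array are asymptotically normal if Lindeberg's condition holds and the sum of the conditional variances converges in probability to a constant. If the sum of the first $\lfloor Tz\rfloor$ conditional variances tends to $z$ for each $z$, the partial sum process converges to Brownian motion \cite[Theorem 18.2]{bil}. For sums over $t\ge2$, these conditions survive conditioning on events in $\I_1$ whose probabilities stay away from zero. Such sums are therefore asymptotically independent of $X_1/\sigma$.

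Except in Section \ref{secP}, sequences are admissible, so that $v\asymp\theta$ and $\sigma^2\asymp\mu$. Also $\omega^2\asymp\mu\min(1,n)$ and $\tau^2\asymp\theta\mu$. For the lower bound on $\tau^2$, use its first term and $V'>-1$ if $\delta$ is small, and its second term otherwise. Hence
\begin{equation}\label{lam}
\lambda_T/(1-\lambda_T)\asymp\mu/\max(1,n).
\end{equation}
Passing to subsequences, we assume that $p,\theta,\mu,n,\lambda_T$ have limits in $[0,\infty]$. There are three cases: $\mu$ is bounded; $\mu\to\infty$ and $n\to\infty$; or $n$ is bounded, which forces $\mu\to\infty$.

\subsection{Preliminaries}

\begin{lem}\label{basic}
Let $r=3$ if $\theta$ is bounded and $r=6$ if $\theta\to\infty$.
\begin{enumerate}
\item[(a)] The variables $e_t/\sqrt\theta$, $D_t/\sqrt\theta$ and $\xi_t$ are bounded in $L^r$, and $\E|v_t/v-1|\le C\mu^{-1/2}$.
\item[(b)] If $h$ has Lipschitz constant $M$, then $\Var\big(T^{-1}\sum_th(Y_t)\big)\le2M^2\sigma^2/n$. If $n\to\infty$, then $\bar\xi=O_P(n^{-1/2})$ and $\overline{X^2}/\sigma^2\to1$ in probability.
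\item[(c)] If $\theta\to\infty$, the conditional law of $e_1/\sqrt v$ given $\I_0$, and its first four moments, tend in probability to those of $N(0,1)$. If $\mu\to\infty$, then $X_1/\sigma$ is asymptotically $N(0,1)$.
\item[(d)] If $\delta\to0$, then $(Tv)^{-1}\sum_{t=2}^TD_t^2\to1$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $D_t=\eps_t-B_t$, where $B_t$ is conditionally binomial with parameters $(Y_{t-1},\delta)$. Rosenthal's inequality gives
\begin{equation}\label{ros}
\E(|e_t|^r\,|\,\I_{t-1})\le C(\theta+\delta Y_{t-1})^{r/2}.
\end{equation}
Burkholder's and Minkowski's inequalities, applied to $X_t=\sum_{j\ge0}p^je_{t-j}$, give $\|X_t\|_r^2\le C\|e_t\|_r^2/\delta$. Since $\|\delta Y_0\|_2\le C\theta$, the $L^3$ bounds follow. They give $\|\delta Y_0\|_3\le C\theta$, and hence the $L^6$ bounds if $\theta\to\infty$. Finally, $\E|v_t-v|\le\delta\sigma$.

(b) An additional individual at time $0$ survives to time $k$ with probability $p^k$. Thus $y\mapsto\E(h(Y_k)|Y_0=y)$ has Lipschitz constant at most $Mp^k$, and the covariance at lag $k$ is at most $M^2\sigma^2p^k$. Sum over $k$. For the last claim, apply the bound to $\min(\xi_t^2,M)$ and use that $\xi_0^2$ is UI.

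(c) The conditional variance $p\delta Y_0=p\theta(1+o_P(1))$ of $B_1$ either diverges or is $o_P(\theta)$. The first claim therefore follows from the normal approximation to the binomial law, (B.4) and \eqref{ros}. If $\mu\to\infty$ and $\lim\delta>0$, then $\theta\to\infty$, and the $e_t/\sqrt v$ are asymptotically i.i.d.\ normal. This gives the second claim in that case. If $\delta\to0$, apply the martingale central limit theorem to $\sigma^{-1}\sum_{j<\delta^{-2}}p^je_{1-j}$. By (a), the conditional variances sum to $1+o_P(1)$ and the third absolute moments sum to $O(\sqrt\delta)$.

(d) Burkholder's inequality gives $\|\sum_t(e_t^2-v_t)\|_{3/2}\le CT^{2/3}\theta$. Now use (a) and $\E(D_t-e_t)^2=\delta^2\sigma^2=o(\theta)$.
\end{proof}

By (a), $\E X_0^2e_1^2=\E X_0^2v_1\le C\theta\mu$. The untruncated CLS estimator satisfies
\begin{equation}\label{normal}
\wh a=\frac{\sum_{t=2}^T(X_{t-1}-\bar X_-)e_t}{\sum_{t=2}^T(X_{t-1}-\bar X_-)^2},\qquad
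\wh d=\frac1{T-1}\sum_{t=2}^Te_t-\wh a\bar X_- ,
\end{equation}
where $\bar X_-=\bar Y_--\mu$. If $n\to\infty$, part (b) therefore yields
\begin{equation}\label{lin}
\begin{aligned}
\wh a&=T^{-1}\textstyle\sum_{t=2}^T\ell_{1t}+o_P(\sqrt{\delta/T})=O_P(\sqrt{\delta/T}),\\
\wh d&=T^{-1}\textstyle\sum_{t=2}^Te_t+o_P(\sqrt{\theta/T})=O_P(\sqrt{\theta/T}).
\end{aligned}
\end{equation}
In particular $\wh\delta/\delta\to1$ and $\wh\theta/\theta\to1$ in probability, so the truncation is inactive with probability tending to one. Since $\max_tY_t=O_P(T^{1/3}\mu)$, we also have
\begin{equation}\label{max}
|\wh a|\max_{t\le T}Y_t=o_P(\mu).
\end{equation}

Next we record some bounds on the PGF. The relations \eqref{gK} also hold uniformly on compact subsets of $\Theta$. The first follows from $g_\eps(1-s;\theta)\le1-s(1-\pi_0(\theta))$. The other two follow from (B.1) by differentiating
\begin{equation}\label{gser}
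g_\eps(1-s;\theta)=1-\theta s+\sum_j\pi_j(\theta)\{(1-s)^j-1+js\},
\end{equation}
since $s^{-2}$ times the expression in braces lies in $[0,\binom j2]$ and tends to $\binom j2$ as $s\to0$. Consequently $\E2^{-Y_0}=\prod_{j\ge0}g_\eps(1-p^j/2;\theta)\le e^{-c\mu}$. Markov's inequality gives, with a smaller $c$,
\begin{equation}\label{lower}
\Pp(Y_0<c\mu)\le e^{-c\mu}.
\end{equation}
For $|z|\le1$ and integer $y\ge0$ we have $1\ge(1-z)^ye^{zy}\ge(1-z^2)^y$, and so
\begin{equation}\label{elem}
0\le e^{-zy}-(1-z)^y\le z^2ye^{-zy}.
\end{equation}
Together with $0\le\E e^{-s\eps_1}-e^{-s\theta}\le s^2V(\theta)/2$, this gives
\begin{equation}\label{g1}
|g_\eps(1-s;\theta)-e^{-\theta s}|\le(\theta+V(\theta))s^2,\qquad\theta\in\Theta .
\end{equation}
It follows that, uniformly on compact subsets of $\Theta$,
\begin{equation}\label{g2}
|g_\eps(1-s;\theta)-e^{-\theta s}|\le C\theta s^2e^{-c\theta s}.
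\end{equation}
Under (B.4), integrating $\partial_\theta(e^{\theta s}g_\eps)=s^2e^{\theta s}K$ from $1$ to $\theta$ extends \eqref{g2} to all $\theta\ge1$.

\subsection{Bounded mean}\label{secI}

Here $\vartheta_T\to\vartheta_0\in[0,1)\times\Theta$. The marginal PGF $\prod_jg_\eps(1-p^js;\theta)$ converges, and so does the law of $(Y_0,Y_1)$. For $j\le3$, the $j$th factorial cumulant of $Y_0$ is that of $\eps_1$ divided by $1-p^j$. Hence $\E Y_0^3$ and $\E X_0^2e_1^2=\E X_0^2v_1$ converge to their values at $\vartheta_0$. It follows that $Y_0^3$, $X_0^2e_1^2$ and $\sup_u\cZ_1^2(u)$ are UI. By truncation and Lemma \ref{basic}(b), the weak law of large numbers holds for $h_T(Y_t)$ whenever $|h_T(y)|\le C(1+y^3)$.

For each $y$, the gradient of $f$ in $\vartheta$ is jointly continuous in $(u,\vartheta)$. By \eqref{max}, with probability tending to one it is bounded by $C(1+Y_t)$ at every observation, on the segment from $\vartheta$ to $\wh\vartheta$. The mean value theorem, the law of large numbers and \eqref{lin} now give
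\[
\sup_u\Big|\sqrt T\Delta_T(u)-T^{-1/2}\sum_{t=2}^T\cZ_t(u)\Big|=o_P(1).
\]
The martingale central limit theorem applies to every continuous linear functional of the sum in $L^2(w)$. For an orthogonal projection $\Pi$, the second moment of the projected normalized sum is at most $\E\|\Pi\cZ_1\|_{L^2(w)}^2$, which converges to its value at $\vartheta_0$. Projecting on the tails of an orthonormal basis gives tightness. The same argument applies to the Gaussian processes, and $\omega^2/T\to0$. Thus $S_T$, $L(\vartheta_T)$ and $L_T(\vartheta_T)$ all converge in law to $L(\vartheta_0)$.

This law is continuous. Indeed, given $Y_0$ and for $0<u<1$, the variable $\cZ_1(u)$ is a strictly convex function of $Y_1$, which takes at least three values. So $\cZ$ is not identically zero.

\subsection{Diverging mean and diverging effective sample size}\label{secII}

Let $\nu_T$ be the image of $w(u)\,du/W(1/\mu)$ under $u\mapsto x=\mu(1-u)$, and let $\|\cdot\|$ be the norm of $L^2(\nu_T)$. Remainders that depend on $x$ are measured in this norm. Then $S_T=W(1/\mu)\|\sqrt T\Delta_T\|^2$. By (B.2), and the resulting bound $W(2s)\le CW(s)$,
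\begin{equation}\label{nu}
\nu_T[0,x]\to x^\beta,\qquad \nu_T[0,x]\le C(1+x)^C .
\end{equation}
Put $\phi_j(x)=x^je^{-x}$. We write $\cE_y$ for any function of the form
\[
\cE_y(x)=C(1+x)^C\exp\{-cs\min(y,\mu)\},\qquad 0\le x\le\mu .
\]

\begin{lem}\label{dom}
Let $\mu\to\infty$ and $j\in\{1,2\}$. Suppose that random functions $\Gamma_T$ satisfy $\sup_{x\le M}|\Gamma_T(x)|=o_P(1)$ for every $M$, and $|\Gamma_T|\le U_T\cE_{\min(Y_0,Y_1)}$. If $U_T^j$ is UI and $\E U_T^{3j/2}\le\mu^C$, then $\E\|\Gamma_T\|^j\to0$.
\end{lem}

\begin{proof}
On the event $\{\min(Y_0,Y_1)\ge c\mu\}$, \eqref{nu} shows that $\|\cE\|\le C$ and that $\|\cE1_{\{x>M\}}\|$ is uniformly small for large $M$. On this event $\|\Gamma_T\|^j$ is thus UI and tends to zero in probability. On the complement use $\|\cE\|\le\mu^C$, \eqref{lower} and H\"older's inequality.
\end{proof}

Now let $\mu\to\infty$ and $n\to\infty$, and put $\kappa=\mu^{-1}\sqrt{\delta/T}$. Note that $T\kappa^2=\theta/\mu^3\asymp\tau^2/\mu^4$.

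\medskip\noindent\emph{Step 1: the effect of estimation.}
Fix $M$ and consider parameters $\vartheta'$ with
\[
|p'-p|\le M\sqrt{\delta/T},\qquad |d'|\le M\sqrt{\theta/T},\qquad\text{where } d'=\theta'-\theta+\mu(p'-p).
\]
Call $(y,\vartheta')$ \emph{allowed} if in addition $p'y\ge-c_0\theta$, for a small constant $c_0>0$. This restriction matters only if $p<1/2$, and then $\theta\ge\mu/2$. By \eqref{lin} and \eqref{max}, all pairs $(Y_t,\vartheta')$ with $\vartheta'$ between $\vartheta$ and $\wh\vartheta$ are allowed, with probability arbitrarily close to one for large $M$ and $T$.

For allowed pairs, and $c\le1$ as in \eqref{gK} and \eqref{g2}, we have $c\theta'+p'y\ge c'\min(y,\mu)$. To see this, use $p'\ge1/4$ if $p\ge1/2$, and $\theta\ge\mu/2$ otherwise. Put $\xi=(y-\mu)/\sqrt\mu$ and $f=f(y;\vartheta')$. Since $\theta'+p'y=\mu+d'+p'(y-\mu)$, \eqref{elem} and \eqref{g2} yield
\begin{equation}\label{fexp}
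\big|f-e^{-x-s\{d'+p'(y-\mu)\}}\big|\le\mu^{-1}(1+|\xi|)\cE_y .
\end{equation}
Hence $\sqrt\mu\,|f-e^{-x}|\le(1+|\xi|)\cE_y$. Also $\sqrt\mu\,(f-e^{-x})=-p\xi\phi_1+o(1)$, uniformly for bounded $x$ and $\xi$.

Direct differentiation gives, with $g_\eps$ and $K$ evaluated at $\theta'$,
\begin{align*}
G_1&:=\partial_\theta f+se^{-x}=-s(f-e^{-x})+s^2K(1-p's)^y,\\
G_2&:=\partial_pf-\mu\partial_\theta f+se^{-x}(y-\mu)\\
&\phantom{:}=-s(y-\mu)(f-e^{-x})-p's^2y\,g_\eps\,(1-p's)^{y-1}-\mu s^2K(1-p's)^y .
\end{align*}
By \eqref{gK} and the preceding bounds, both
\[
\mu^{3/2}G_1-p\xi\phi_2\qquad\text{and}\qquad \mu G_2-(p\xi^2-\gamma)\phi_2
\]
are bounded in modulus by $(1+\xi^2)\cE_y$ and tend to zero uniformly for bounded $x$ and $\xi$. Take the supremum of their moduli over allowed $\vartheta'$, set $y=Y_0$, and apply Lemma \ref{dom} with $j=1$ and $U_T=1+\xi_0^2$. By stationarity and Lemma \ref{basic}(b), uniformly on the segment from $\vartheta$ to $\wh\vartheta$,
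\begin{equation}\label{Gbar}
\mu^{3/2}\bar G_1=o_P(1),\qquad \mu\bar G_2=(p\sigma^2/\mu-\gamma)\phi_2+o_P(1).
\end{equation}
The same relations hold for the expectations $\E G_1$ and $\E G_2$ at $\vartheta'=\vartheta$. The derivative of $f$ along the segment is $\wh dG_1+\wh aG_2-se^{-x}\{\wh d+\wh a(y-\mu)\}$. Therefore
\begin{equation}\label{step1}
\frac1T\sum_{t=1}^T\{f(Y_t;\wh\vartheta)-f(Y_t;\vartheta)\}
=-\frac{\wh d+\wh a\bar X}{\mu}\,\phi_1+\frac{\wh a(p\sigma^2-\gamma\mu)}{\mu^2}\,\phi_2+o_P(\kappa).
\end{equation}

\medskip\noindent\emph{Step 2: the martingale part.}
Let $H(y)=(1-s)^y+se^{-x}y$. Then $Z_1+se^{-x}e_1$ equals $H(Y_1)-H(Y_0)$ minus its conditional mean given $\I_0$. By \eqref{elem},
\[
H(y+1)-H(y)=s\{e^{-x}-(1-s)^y\}
\]
is bounded in modulus by $\mu^{-2}\min(\mu,1+|y-\mu|)\cE_y$. For bounded $x$ and $\xi$ it equals $\mu^{-2}\{(y-\mu)\phi_2+O(1)\}$. Summing between $Y_0$ and $Y_1$, we obtain
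\begin{equation}\label{Hb}
\frac{\mu^2|H(Y_1)-H(Y_0)|}{\sqrt{\theta\mu}}\le U\cE_{\min(Y_0,Y_1)},\qquad
U=\frac{|D_1|\min(\mu,|X_0|+|D_1|)}{\sqrt{\theta\mu}},
\end{equation}
and, uniformly for bounded $x$,
\begin{equation}\label{Hl}
\mu^2\{H(Y_1)-H(Y_0)\}=q\,\phi_2+o_P(\sqrt{\theta\mu}),\qquad q=(X_1^2-X_0^2)/2 .
\end{equation}

If $\theta\to\infty$, then $U$ and $q/\sqrt{\theta\mu}$ are bounded in $L^3$ by Lemma \ref{basic}(a).

If $\theta$ is bounded, then $\delta\to0$ and $q=X_0e_1+O_P(1)$. In this case we replace $q$ in \eqref{Hl} by $q=X_0e_11_{\{X_0\le\mu\}}$. By \eqref{ros}, $q/\sqrt\mu$ is then bounded in $L^3$, and
\[
\E(q-X_0e_1)^2\le C\E|X_0|^3/\mu=o(\mu).
\]
Moreover
\[
U^2\le C\{D_1^2\min(\mu,|X_0|)^2/\mu+|D_1|^3\}.
\]
The first term is bounded in $L^{3/2}$, because $\E(|D_1|^3|\I_0)\le C(1+|X_0|^3/\mu^3)$. For the second, $|D_1|\le\eps_1+B_1$, and $\eps_1^3$ is UI by (B.1). Since $\delta Y_0-\theta\to0$ in $L^3$, $B_1$ converges to a Poisson variable in law together with its third moment. So $B_1^3$ is UI, and hence so is $U^2$. Also $\E U^3\le C\mu^{3/2}$.

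In both cases Lemma \ref{dom}, with $j=2$, applies to the remainder in \eqref{Hl} divided by $\sqrt{\theta\mu}$. Subtracting conditional means does not increase second moments, so
\begin{equation}\label{step2}
Z_t=-\frac{e_t}\mu\,\phi_1+\frac{pX_{t-1}e_t+\chi(e_t^2-v_t)/2}{\mu^2}\,\phi_2+r_t,\qquad \E\|r_t\|^2=o(T\kappa^2).
\end{equation}
Here $\chi=1$ if $\theta\to\infty$ and $\chi=0$ otherwise, and the $r_t$ are martingale differences. By orthogonality, $T^{-1}\sum_tr_t=o_P(\kappa)$.

\medskip\noindent\emph{Step 3: the expansion.}
We have the exact identity
\[
T\Delta_T=\sum_{t=2}^TZ_t+\{(1-s)^{Y_1}-f(Y_T;\vartheta)\}-\sum_{t=1}^T\{f(Y_t;\wh\vartheta)-f(Y_t;\vartheta)\}.
\]
By \eqref{elem}, \eqref{fexp} and Taylor's formula, the middle term is $-\mu^{-1}(X_1-pX_T)\phi_1+O_P(1/\mu)$, and $1/\mu=T\kappa/\sqrt n$. Also $\sum_{t=2}^Te_t+X_1-pX_T=T\delta\bar X$. Inserting \eqref{step1}, \eqref{step2} and \eqref{lin} gives
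\begin{equation}\label{key}
\Delta_T=\frac{\bar A}\mu\,\phi_1+\frac1{T\mu^2}\sum_{t=2}^T\eta_t\,\phi_2+o_P(\kappa),\qquad
\eta_t=\gamma\mu\ell_{1t}+\frac\chi2(e_t^2-v_t).
\end{equation}
By Step 2 and Lemma \ref{basic}(a), $\eta_1^2/(\theta\mu)$ is UI. Lemma \ref{basic}(a),(c) then gives
\begin{equation}\label{cv}
\E(\eta_1^2|\I_0)=\gamma^2\mu^2\sigma^{-4}vX_0^2+v^2/2+o(\theta\mu)\quad\text{in }L^1 .
\end{equation}
For $\chi=0$ we have used here that $v^2=o(\theta\mu)$. In particular $\E\eta_1^2\sim\tau^2$.

Next, $\cZ_1=Z_1+se^{-x}e_1-e_1\E G_1-\ell_{1,1}\E G_2$, with $\E e_1^2\le C\theta$ and $\E\ell_{1,1}^2\le C\delta$. By \eqref{step2} and the version of \eqref{Gbar} for expectations, $\E\|\cZ_1-\mu^{-2}\eta_1\phi_2\|^2=o(\tau^2/\mu^4)$. A Gaussian pair with the covariance of $(\cZ_1,\eta_1)$ satisfies the same relation. Thus we can realize
\begin{equation}\label{gauss}
\cZ=\tau\mu^{-2}\{N_2\phi_2+o_P(1)\}.
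\end{equation}
The derivation of \eqref{gauss} uses only $\vartheta'=\vartheta$. It is therefore valid whenever $\mu\to\infty$, also for bounded $n$.

\medskip\noindent\emph{Step 4: joint normality.}
By \eqref{cv}, Lemma \ref{basic}(b) and the martingale central limit theorem, $\sum_{t=2}^T\eta_t/(\tau\sqrt T)$ is asymptotically $N(0,1)$ and independent of $X_1/\sigma$. Choose integers $j=j_T$ with $j\delta\to\infty$ and $j/T\to0$. The last $j$ terms of the sum are negligible. The variable $Y_T$ is the sum of the number of survivors from time $T-j$ and a variable independent of $\I_{T-j}$. The number of survivors has variance at most $p^j\mu+p^{2j}\sigma^2=o(\sigma^2)$. With Lemma \ref{basic}(c), it follows that
\[
X_1/\sigma,\qquad X_T/\sigma,\qquad \textstyle\sum_{t=2}^T\eta_t/(\tau\sqrt T)
\]
are asymptotically independent and standard normal. By \eqref{Abar}, $T\bar A=pX_T-X_1+o_P(\sigma)$, and $\omega^2\sim\sigma^2(1+p^2)$. Now \eqref{key} and \eqref{nu} give $S_T/c_T\to Q_\lambda$ in law.

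\subsection{Bounded effective sample size}\label{secIII}

Let $n\to n_0<\infty$, so that $\lambda=1$ by \eqref{lam}. We have
\[
Y_t-Y_1=\sum_{j=2}^te_j-\delta\sum_{j=2}^t(Y_{j-1}-Y_1)-(t-1)\delta X_1 .
\]
Apply Lemma \ref{basic}(a),(c), the functional central limit theorem and Gronwall's inequality. They show that $(Y_{1+\lfloor(T-1)z\rfloor}-Y_1)/\sqrt{Tv}$, $0\le z\le1$, converges weakly to the solution of
\begin{equation}\label{ou}
R(z)=\mathbb B(z)-n_0\int_0^zR(z')\,dz'-z\sqrt{n_0/2}\,N_0 .
\end{equation}
Here $\mathbb B$ is a Brownian motion and $N_0$ is an independent standard normal variable. So $R$ is the increment process of a stationary Ornstein--Uhlenbeck process, or a Brownian motion if $n_0=0$. The variance of $R(1)$ is $(1-e^{-n_0})/n_0$, read as $1$ if $n_0=0$. This equals $\lim\omega^2/(Tv)$.

Summation by parts gives
\[
2\sum_{t=2}^T(Y_{t-1}-\bar Y_-)D_t=(Y_T-\bar Y_-)^2-(Y_1-\bar Y_-)^2-\sum_{t=2}^TD_t^2 .
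\]
Also $\max_t|Y_t/\mu-1|=o_P(1)$ and $1-\bar Y_+/\bar Y_-=o_P(1/T)$. By Lemma \ref{basic}(d), with $\bar R=\int_0^1R$,
\begin{equation}\label{df}
T\wh\delta\to\Phi(R)^+\ \text{in law},\qquad
\Phi(R)=\frac{1+\bar R^2-(R(1)-\bar R)^2}{2\int_0^1(R-\bar R)^2}.
\end{equation}
Since $\wh\theta=\wh\delta\bar Y_-+(Y_T-Y_1)/(T-1)$, we get $\wh\theta=O_P(\mu/T)$ and $\max_t|A_t|=O_P(\sqrt{\theta/T})$.

For $0\le\wh\delta\le1$, the numbers $1-\wh ps$ and $(1-s)e^{\wh\delta s}$ lie in $[0,e^{-\wh ps}]$ and differ by at most $C\wh\delta s^2$. By \eqref{g1} and (B.3), $|g_\eps(1-s;\wh\theta)-e^{-\wh\theta s}|\le C\wh\theta s^2$. Hence, uniformly in $t$ and $x$,
\[
f(Y_t;\wh\vartheta)=(1-s)^{Y_t}e^{-sA_t}+O_P\big(1/(T\mu)\big)\,x^2e^{-x/4}.
\]
By \eqref{elem} and \eqref{nu}, uniformly in $t$,
\[
(1-s)^{Y_t}(1-e^{-sA_t})=\mu^{-1}\{A_t\phi_1+o_P(\sqrt{\theta/T})\}.
\]
Average over $t$, and use $\sum_{t<T}A_t=Y_T-Y_1$ and $T\theta\to\infty$. This gives
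\[
T\mu\Delta_T=(Y_T-Y_1)\phi_1+o_P(\sqrt{T\theta}),
\]
and thus $S_T/c_T\to Q_1$ in law.

\subsection{Proofs of Theorems \ref{main}, \ref{limits}, \ref{boot} and \ref{power}}

\noindent\emph{Proof of Theorems \ref{main} and \ref{limits}.}
The assertion of Theorem \ref{limits} about $S_T$ was proved in Sections \ref{secII} and \ref{secIII}. Those about $L_T$ and $L$ follow from \eqref{gauss} and \eqref{nu}. The laws of $Q_\lambda$ and $L(\vartheta_0)$ are continuous. Section \ref{secI} and P\'olya's theorem therefore give Theorem \ref{main}(a).

For $\lambda>0$ we have $\E Q_\lambda>(1-\lambda)\E Q_0$, so these two laws differ. Hence $d_K(S_T,L(\vartheta_T))\to0$ along one of our subsequences exactly when $\lambda=0$. This includes the case of bounded $\mu$. By \eqref{lam}, $\lambda=0$ means that $n/\mu=T\delta^2/\theta\to\infty$, which proves (b).

For the estimator of Remark \ref{yw}, $\wh d=\wh\delta\bar X$ still satisfies \eqref{lin}. So Section \ref{secI} is unchanged, and \eqref{key} holds with $\bar A=0$. \qed

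\medskip\noindent\emph{Proof of Theorem \ref{boot}.}
Let $\vartheta_T'$ be a deterministic sequence with $\delta'/\delta\to1$ and $\theta'/\theta\to1$. If $\mu$ is bounded, it has the same limit as $\vartheta_T$. If $\mu\to\infty$, then $c_T'/c_T\to1$ and $\lambda_T'-\lambda_T\to0$. In both cases $\sup_z|F_T(z;\vartheta_T')-F_T(z;\vartheta_T)|\to0$. Since the sequence was arbitrary, a bootstrap is consistent whenever
\begin{equation}\label{ratio}
(1-p^*)/\delta\to1\quad\text{and}\quad\theta^*/\theta\to1\quad\text{in probability}.
\end{equation}
By \eqref{lin}, this proves sufficiency in (a).

For necessity let $n\to n_0<\infty$ along a subsequence. Given $N_0$, the map $\mathbb B\mapsto R$ in \eqref{ou} is a homeomorphism of the space of continuous functions vanishing at $0$. So $R$ has full support. The functional $\Phi$ is continuous at the function $z\mapsto kz$, $k\ne0$, where its value is $6/k^2$. By \eqref{df}, the event $\{\zeta<T\wh\delta<2\zeta\}$ thus has probability bounded away from zero, for every $\zeta\in(0,1/2)$.

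On this event $\wh\theta/(\wh\delta\mu)\to1$ in probability, and $\wh\theta$ stays away from zero. By Theorem \ref{limits}, the true and the bootstrap laws are approximated by those of $c_T(\vartheta_T)Q_1$ and $c_T(\wh\vartheta)Q_1$. The ratio $c_T(\wh\vartheta)/c_T(\vartheta_T)$ has exact order $\zeta/\min(1,n)$. By (B.3), the constants in this relation do not depend on $\zeta$. The ratio diverges if $n_0=0$, and it is below $1/2$ for small $\zeta$ if $n_0>0$. Hence the bootstrap is inconsistent.

For (b), if $\lim\delta>0$, the first rule defining $\check\vartheta$ is selected with probability tending to one. Let $\delta\to0$. Then $v\sim\theta+V(\theta)$ and $\bar Y/\mu\to1$ in probability. The function $\theta+V(\theta)$ is continuous, strictly increasing, and asymptotic to $(1+V_\infty)\theta$ at infinity. By Lemma \ref{basic}(d), the second rule satisfies \eqref{ratio}. The first rule also does so if $n\to\infty$. If $n$ is bounded, it is selected with probability tending to zero, by \eqref{df}. This proves consistency. All limit laws are continuous, so the rejection probability tends to $\alpha$ along every sequence, and hence uniformly. \qed

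\medskip\noindent\emph{Proof of Theorem \ref{power}.}
Perturb three probabilities of the true law linearly, so that the mean has derivative one and the variance has derivative zero at $\theta$. This embeds the law in a family $g_1$ that satisfies (B.1) near $\theta$. Compute $c_T$ for this family.

As in the preceding proof, $\check\theta$ stays in a compact subset of $(0,\infty)$ with probability tending to one, and $\check\theta/\{(1-\check p)\mu\}\to1$ in probability. By Theorem \ref{limits}, the critical value lies between $cc_T$ and $Cc_T$ with probability tending to one.

Let $n\to\infty$. Then $\Delta_T$ differs from its version for the family $g_1$ by
\[
\{g_1(1-s;\wh\theta)-g_\eps(1-s;\wh\theta)\}\frac1T\sum_{t=1}^T(1-\wh ps)^{Y_t}
=\frac1{\mu^2}\Big\{\frac{V_1-V(\theta)}2\,\phi_2+o_P(1)\Big\},
\]
by \eqref{gser} and Lemma \ref{dom}. The squared norm of this term, multiplied by $TW(1/\mu)/c_T$, has exact order $(n^{-1}+T^{-2}\delta^{-3})^{-1}$. So $S_T/c_T\to\infty$ in probability if $T^2\delta^3\to\infty$, and $S_T/c_T\to Q_1$ in law if $T^2\delta^3\to0$. The latter also holds for bounded $n$, because Section \ref{secIII} uses the fitted family only through \eqref{g1} and (B.3). Since $\Pp(Q_1<c)>0$ for every $c>0$, the theorem follows. \qed

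\subsection{Proof of Theorem \ref{poisson}}\label{secP}

By Theorem \ref{main} we may assume that $\theta\to0$. We may also assume that $p$, $\mu$, $n$, $n/\mu$, $n\mu=T\theta$ and $n\mu^2$ have limits in $[0,\infty]$.

We use the classical Charlier polynomials, defined by $(1-s)^ye^{\mu s}=\sum_{k\ge0}(-s)^kP_k(y)/k!$. They form a complete orthogonal system for the Poisson law of $Y_0$. The generating function gives
\[
\E P_k^2(Y_0)=k!\mu^k,\qquad \E(P_k(Y_1)|\I_0)=p^kP_k(Y_0).
\]
Expanding a square integrable function $h$ in this system shows that
\begin{equation}\label{gap}
\Var\Big(T^{-1}\sum_th(Y_t)\Big)\le2\Var h(Y_0)/n .
\end{equation}
Here $h_2=-se^{-\mu s}$ and $h_1=\mu h_2$, so
\[
\cZ_t=e^{-\mu s}\sum_{k\ge2}\frac{(-s)^k}{k!}\,m_{kt},\qquad m_{kt}=P_k(Y_t)-p^kP_k(Y_{t-1}).
\]
The $m_{kt}$ are orthogonal martingale differences with variances $k!\mu^k(1-p^{2k})$.

In this section remainders are measured in the norm $\|\cdot\|_w$ of $L^2(w)$. Put
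\[
b=\mu\|s^2e^{-\mu s}\|_w,\qquad b_k=(\mu^k/k!)^{1/2}\|(1+\mu s)s^ke^{-\mu s}\|_w .
\]
Summing the exponential series, and using \eqref{nu} if $\mu\to\infty$, we find
\begin{equation}\label{bk}
\sum_{k\ge2}(3/2)^kb_k^2\le C\mu^2\|(1+\mu s)s^2e^{-\mu s/4}\|_w^2\le Cb^2 .
\end{equation}
Thus $b_k/b$ decays geometrically in $k$, uniformly in $T$, and $\E L(\vartheta_T)\asymp\delta b^2$. If $\mu\to0$ or $\mu\to\infty$, then also $b_k/b\to0$ for each $k\ge3$. Along a further subsequence the inner products of the functions $\mu^{k/2}s^ke^{-\mu s}/b$, $k\ge2$, converge. Then $L(\vartheta_T)/(\delta b^2)$ converges to a nonzero Gaussian quadratic form, whose law is continuous.

\medskip\noindent\emph{Expansion.}
Suppose that $n\to\infty$ and $n\mu\to\infty$. By \eqref{gap}, $\overline{X^2}/\mu\to1$ in probability and $\bar X=O_P(\sqrt{\mu/n})$. Since $\E X_0^2e_1^2\le C\theta(1+\mu)$, \eqref{normal} gives $\wh a=o_P(\delta)$ and $\wh d=O_P(\sqrt{\theta/T})=o_P(\theta)$. So the truncation is again asymptotically inactive. We have exactly
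\[
\Delta_T=e^{-\mu s}\sum_{k\ge0}\frac{(-s)^k}{k!}\big(1-\wh p^{\,k}e^{-\wh ds}\big)\bar P_k .
\]
The terms with $k=0,1$ sum to $e^{-\mu s}\{s\bar A+s^2O_P(\mu/T)\}$. For $k\ge2$ we have $\E\bar P_k^2\le2k!\mu^k/n$, and uniformly in $k$ and $s$,
\[
|\wh p^{\,k}e^{-\wh ds}-p^k|\le k(1+\mu s)\,o_P(\delta).
\]
Also $T(1-p^k)\bar P_k=\sum_{t=1}^Tm_{kt}+p^k\{P_k(Y_0)-P_k(Y_T)\}$. By \eqref{bk},
\begin{equation}\label{pexp}
\begin{aligned}
\sqrt T\big(\Delta_T-\bar Ase^{-\mu s}\big)
&=\sqrt Te^{-\mu s}\sum_{k\ge2}\frac{(-s)^k}{k!}(1-p^k)\bar P_k+o_P(b\sqrt\delta)\\
&=T^{-1/2}\sum_{t=1}^T\cZ_t+o_P(b\sqrt\delta).
\end{aligned}
\end{equation}
By \eqref{Abar}, $T\bar A=O_P(\min(\mu,\sqrt\mu))$. Since $\|se^{-\mu s}\|_w\le C(1+1/\mu)b$, the term with $\bar A$ in \eqref{pexp} is $o_P(b\sqrt\delta)$ if $n/(1+\mu)\to\infty$.

\medskip\noindent\emph{Sufficiency.}
First let $\lim\mu>0$ and $n\to\infty$. The identities
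\[
P_k(y+1)-P_k(y)=kP_{k-1}(y),\qquad P_{k+1}(y)=(y-\mu-k)P_k(y)-k\mu P_{k-1}(y)
\]
give, for fixed $k$,
\[
|P_k(Y_1)-P_k(Y_0)|\le C\mu^{(k-1)/2}|D_1|(1+|\xi_0|+|D_1|)^{k-1}.
\]
For fixed $j\ge1$ we also have $\E(|D_1|^j|\I_0)\le C\theta(1+|\xi_0|)^j$. Let $\widetilde m$ be $m_{k1}$ divided by its standard deviation. Then $\E\widetilde m^4\le C/\theta$ and $\E\{\E(\widetilde m^2|\I_0)\}^2\le C$. The first bound gives Lyapunov's condition, since $T\theta\to\infty$. The second, with \eqref{gap}, gives convergence of the averaged conditional covariances. So the standardized sums $\sum_tm_{kt}$, $k\ge2$, are asymptotically independent and standard normal.

Next let $\mu\to0$ and $n\mu^2\to\infty$. Only $k=2$ matters. The variable $m_{2,1}+2\mu e_1$ is the conditionally centred version of $\Lambda=Y_1(Y_1-1)-Y_0(Y_0-1)$, and $\E(\mu e_1)^2=o(\delta\mu^2)$. For $j=2,4$, the moment $\E(\Lambda^j|Y_0=y)$ is at most $C\theta^2$ for $y=0$, at most $C\theta$ for $y=1$, and at most $C\delta y^C$ for $y\ge2$. Hence
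\[
\E\Lambda^4\le C\delta\mu^2,\qquad \E\{\E(\Lambda^2|\I_0)\}^2\le C\delta^2\mu^2 .
\]
Since $\E m_{2,1}^2\asymp\delta\mu^2$, both the Lyapunov ratio and the variance of the normalized sum of conditional variances are $O(1/(n\mu^2))$. So $\sum_tm_{2t}$ is asymptotically normal.

If $n\min(\mu^2,1/\mu)\to\infty$, then \eqref{bk} and \eqref{pexp} now show that $S_T/(\delta b^2)$ and $L(\vartheta_T)/(\delta b^2)$ have the same continuous limit law.

\medskip\noindent\emph{Necessity.}
If $n\min(\mu^2,1/\mu)$ is bounded along the subsequence, one of the following cases occurs.

(1) $T\theta$ is bounded. With probability at least $e^{-2T\theta}$ no individual arrives or leaves between times $1$ and $T$. Then $\wh p=1$, $\wh\theta=0$ and $S_T=0$, whereas $L(\vartheta_T)>0$ almost surely.

(2) $T\theta\to\infty$, $\mu\to0$ and $n\mu^2$ is bounded. Cover $\{1,\dots,T\}$ by at most $n+1$ blocks of length $\lceil1/\delta\rceil$. The number of individuals present during a block is Poisson with mean at most $2\mu$. These numbers are increasing functions of independent Poisson variables, namely the counts of individuals with given arrival and departure times. Decreasing events in a product space are positively correlated \cite{harris}, so
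\[
\Pp\big(\max_{t\le T}Y_t\le1\big)\ge(1-2\mu^2)^{n+1}\ge c .
\]
On this event $\bar P_2=\mu^2-2\mu\bar Y=-\mu^2(1+o_P(1))$. The first line of \eqref{pexp} then gives $S_T/(\delta b^2)=n\mu^2(1+p)^2/4+o_P(1)$. Every limit law of $S_T/(\delta b^2)$ thus has an atom, while that of $L(\vartheta_T)/(\delta b^2)$ has none.

(3) $T\theta\to\infty$, $\mu\to\infty$ and $n/\mu$ is bounded. We may assume $\lambda_T\to\lambda$. Relation \eqref{lam} remains true for the Poisson family, so $\lambda>0$. Since $\E m_{2,1}^2/4=\tau^2$, \eqref{bk} gives \eqref{gauss}. If $n\to\infty$, then \eqref{pexp}, the central limit theorem just proved and Step 4 of Section \ref{secII} give $S_T/c_T\to Q_\lambda$ in law. Here $X_1/\sigma$ is asymptotically normal because $Y_1$ is Poisson. If $n$ is bounded, Section \ref{secIII} gives the same conclusion. Its use of Lindeberg's condition and of Lemma \ref{basic}(d) is now justified by $\E e_1^4\le C\theta$, $\E|v_1/v-1|\le C\mu^{-1/2}$ and $T\theta\to\infty$. In both cases the limit differs from the limit $(1-\lambda)Q_0$ of $L(\vartheta_T)/c_T$.

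In each of the three cases $d_K(S_T,L(\vartheta_T))$ does not tend to zero. \qed

\end{document}
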